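\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=2.3cm]{geometry}

\newcommand{\vx}{{\bf x}}
\newcommand{\vy}{{\bf y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\BSR}{\mathrm{BSR}}
\DeclareMathOperator{\sos}{sos}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dv}{div}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[Thm]{Example}
\newtheorem{remark}[Thm]{Remark}

\begin{document}

\title{On the SOS Rank of Diagonal Biquadratic Forms\\ with Prescribed Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For fixed $m$, the Hurwitz--Radon identities express every $m\times n$ simple biquadratic form as a sum of $n+O(1)$ squares. We determine for which other weights this remains true. Regard the columns of the coefficient matrix of a diagonal form $\sum a_{ij}x_i^2y_j^2$ as points of projective space. The forms with columns in a set $W$ have SOS rank $n+O(1)$ if and only if the Zariski closure of $W$ meets every hyperplane with positive coefficients only in real points. If a semialgebraic set $W$ fails this test, the maximum SOS rank is at least $(1+c)n$ for some $c>0$. For example, Cauchy weights need $n+O(1)$ squares, whereas Vandermonde weights need at least $9n/8$. The maximum SOS rank of $3\times n$ diagonal forms lies between $9n/8$ and $3n/2+11$, which improves the known bounds $n+3$ and $2n$ for large $n$. We also show that adding one square to a form can lower its SOS rank by an amount linear in $n$.

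\medskip
\textbf{Keywords.} Biquadratic forms, SOS rank, diagonal forms, Hurwitz--Radon identities, real algebraic curves, interlacing.

\medskip
\textbf{AMS subject classifications.} 11E25, 14P05, 14P10, 15A63, 26C10.
\end{abstract}

\section{Introduction}
Fix $m\ge2$. We consider \emph{diagonal} biquadratic forms
\[
P(\vx,\vy)=\sum_{i=1}^m\sum_{j=1}^n a_{ij}x_i^2y_j^2,\qquad a_{ij}\ge0,
\]
whose columns $a_j=(a_{1j},\dots,a_{mj})$ are all nonzero. Such a form is \emph{simple} if every weight $a_{ij}$ is $0$ or $1$. The \emph{SOS rank} $\sos(P)$ is the least number of real bilinear forms whose squares add up to $P$. Setting all $x_i=1$ shows that $\sos(P)\ge n$, and we call $\sos(P)-n$ the \emph{excess} of $P$.

Xu, Cui and Qi \cite{XCQ26a} compared simple and diagonal forms of size $3\times3$, and asked whether unequal weights can raise the maximum SOS rank. At that size they cannot, since the maximum rank $\BSR(m,n)$ over all $m\times n$ sums of squares satisfies $\BSR(3,3)=6$; see \cite{XCQ26b}, where the comparison is raised again for $4\times3$ forms. Blekherman, Dunbar and Zhou \cite{BDZ26} proved that $\BSR(3,n)=2n$ for $n\ge3$. To our knowledge, the best lower bound for diagonal forms is the Zarankiewicz number $z(m,n)\le n+\binom m2$, which comes from simple forms \cite{CQX26}.

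Simple forms have bounded excess for fixed $m$: they have fewer than $2^m$ different columns, and equal columns can be combined by the Hurwitz--Radon identities \cite{Sh00}. We ask \emph{which sets of weights share this property}.

Rescaling $y_j$ does not affect the rank, so we regard the columns as points of the simplex
\[
\Delta=\Big\{a\in\R^m: a_i\ge0,\ \sum_i a_i=1\Big\}\subset\PP^{m-1}(\CC).
\]
For nonempty $W\subset\Delta$, let $\BSR_W(n)$ be the maximum SOS rank of an $m\times n$ diagonal form with all columns in $W$. A \emph{positive hyperplane} has an equation $\sum_i\lambda_ia_i=0$ with all $\lambda_i>0$. We call an algebraic subset of $\PP^{m-1}(\CC)$ \textbf{compatible} if it meets every positive hyperplane only in real points. The word is borrowed from the compatible polynomials of Chudnovsky and Seymour \cite{CS07}. Our results are as follows.

\begin{itemize}
\item $\BSR_W(n)-n$ is bounded if and only if the Zariski closure of $W$ is compatible. For semialgebraic $W$, it is either bounded or grows linearly (Theorem~\ref{thm:main}).
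\item Any $n$ distinct positive columns on an irreducible incompatible curve of degree $d$ force $\sos(P)\ge n+n/(4d)$ (Theorem~\ref{thm:lower}).
\item For $m\ge3$, the weights $1/(i+j)$ give rank $n+O_m(1)$, while the weights $j^{\,i-1}$ give rank at least $9n/8$ (Examples~\ref{ex:cauchy} and~\ref{ex:vandermonde}).
\item The maximum SOS rank of $3\times n$ diagonal forms is between $9n/8$ and $3n/2+11$ (Theorem~\ref{thm:three}).
\item Adding one square to a $3\times n$ sum of squares can lower its rank by at least $n/24-2$ when $4\mid n$ (Proposition~\ref{prop:drop}).
\end{itemize}

\section{Diagonal Forms with Linear Excess}
The SOS rank is subadditive and does not increase under linear substitutions in $\vx$ or in $\vy$. The forms of rank at most $r$ are a closed set, because the coefficients of the squared forms are bounded in terms of those of their sum.

Put $D_i=\diag(a_{i1},\dots,a_{in})$. A representation of $P$ by $r$ squares can be written as $P=\|\sum_ix_iA_i\vy\|^2$, with real $r\times n$ matrices satisfying
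\begin{equation}\label{eq:A}
A_i^TA_i=D_i,\qquad A_i^TA_k+A_k^TA_i=0\quad(i\ne k).
\end{equation}
We use the following standard construction of Jordan--Wigner type.

\begin{Lem}\label{lem:inv}
For every graph on $\{1,\dots,N\}$ there are real symmetric orthogonal matrices $J_1,\dots,J_N$ of order $2^N$ such that $J_v,J_w$ anticommute if $v,w$ are adjacent, and commute otherwise.
\end{Lem}
\begin{proof}
Let $J_v$ be the $N$-fold tensor product with $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ in position $v$, with $\diag(1,-1)$ in each position $w<v$ adjacent to $v$, and with $I_2$ elsewhere.
\end{proof}

Throughout, $h=2^{3m}$. Taking $m$ anticommuting matrices of order $h$ gives a Hurwitz--Radon identity with $h$ squares:
\begin{equation}\label{eq:HR}
\Big(\sum_i a_ix_i^2\Big)(y_1^2+\dots+y_h^2)=\Big\|\sum_i\sqrt{a_i}\,x_iJ_i\vy\Big\|^2\qquad(a_i\ge0).
\end{equation}

\subsection{A Commutator Identity}
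In this subsection, $X,Y$ are real symmetric $N\times N$ matrices and $U,V$ are real $N\times\sigma$ matrices. Put
\[
B=X^2+UU^T,\qquad C=Y^2+VV^T,\qquad K=VU^T-UV^T,
\]
and assume that
\begin{equation}\label{eq:hyp}
[X,Y]=K,\qquad [B,C]=0.
\end{equation}
Define subspaces of $\CC^N$ by
\[
F_{-1}=0,\quad F_0=\im U+\im V,\quad F_{k+1}=F_k+XF_k+YF_k\ \ (k\ge0),\quad F=\bigcup_kF_k.
\]
They are invariant under conjugation, so orthogonality to them means the same for the bilinear and the Hermitian product. Finally, let $b,c\in\CC$ be linearly independent over $\R$, and put $T=cB-bC$.

\begin{Lem}\label{lem:core}
We have $\dim F_1/F_0\le2\sigma$ and
\begin{equation}\label{eq:incl}
X^2F_0+Y^2F_0+XY(\im K)\subset F_1+TF_0 .
\end{equation}
\end{Lem}
\begin{proof}
Expanding $[B,C]=0$ gives
\begin{equation}\label{eq:comm}
XKY+YKX+XYK+KYX+[X^2,VV^T]+[UU^T,Y^2]+[UU^T,VV^T]=0.
\end{equation}
The matrices $U^T,V^T,K$ vanish on $F_0^\perp$. Hence
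\begin{equation}\label{eq:iso}
(X\zeta)^*K(Y\zeta')+(Y\zeta)^*K(X\zeta')=0\qquad(\zeta,\zeta'\perp F_0).
\end{equation}
For real $\zeta\perp F_0$, consider the map $\zeta\mapsto(U^TX\zeta,V^TX\zeta,U^TY\zeta,V^TY\zeta)\in\R^{4\sigma}$. Its kernel consists of the real vectors in $F_1^\perp$. By \eqref{eq:iso}, its image is isotropic for a nondegenerate skew form on $\R^{4\sigma}$. This gives $\dim F_1/F_0\le2\sigma$.

To prove \eqref{eq:incl}, let $z\in\CC^N$ satisfy $z^T(F_1+TF_0)=0$. Then $z$, $Xz$, $Yz$ and $Tz=cX^2z-bY^2z$ are orthogonal to $F_0$, and $XYz=YXz$. If $\Pi$ is the orthogonal projection onto $F_0$, there are therefore $w,w'\in F_0$ with
\[
\Pi X^2z=bw,\qquad \Pi Y^2z=cw,\qquad \Pi XYz=\Pi YXz=w'.
\]
Applying \eqref{eq:comm} to $z$ yields
\begin{equation}\label{eq:w}
Kw'=b\,VV^Tw-c\,UU^Tw.
\end{equation}
Put $\kappa=w^*Kw'$, so that $w'^*Kw=-\bar\kappa$. Equation \eqref{eq:iso} with $\zeta=\zeta'=Xz$, and then with $\zeta=\zeta'=Yz$, reads
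\[
\bar b\kappa-b\bar\kappa=0,\qquad \bar c\kappa-c\bar\kappa=0.
\]
So $\kappa$ is a real multiple of both $b$ and $c$, and hence $\kappa=0$. Now \eqref{eq:w} gives
\[
b\,\|V^Tw\|^2=c\,\|U^Tw\|^2,
\]
and both norms must vanish. As $w\in F_0$, we get $w=0$, and then $Kw'=0$. Thus $z$ annihilates $X^2F_0$, $Y^2F_0$ and $XY(\im K)$, which proves \eqref{eq:incl}.
\end{proof}

\begin{Lem}\label{lem:det}
There are an integer $\rho\le4\sigma$, vectors $\xi_1,\dots,\xi_\rho$, and a $\rho\times\rho$ matrix $M(\tau)$ over $\CC[\tau]$ such that:
\begin{itemize}
\item[(a)] the vectors $T^e\xi_i$, $e\ge0$, span $F$, and $B\xi_i=\sum_lM_{il}(T)\xi_l$;
\item[(b)] $\det(\beta I-M(\tau))$ has total degree $\rho$ in $(\beta,\tau)$, and the coefficient of $\beta^\rho$ is $1$.
\end{itemize}
\end{Lem}
\begin{proof}
Since $\im K\subset F_0$, the matrices $X,Y$ induce commuting operators of degree one on $G=\bigoplus_{k\ge0}F_k/F_{k-1}$. They generate $G$ from its part of degree zero, and $T$ induces the operator $cX^2-bY^2$ of degree two.

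By \eqref{eq:incl}, $X^2$ and $Y^2$ annihilate $G/TG$. So this quotient vanishes in degrees at least three. Also by \eqref{eq:incl}, its part of degree two is an image of $F_0/\im K$ under $XY$. Put $f=\dim F_0$. Sylvester's inequality for $K=[V,-U]\,[U,V]^T$ gives $\rank K\ge2f-2\sigma$. Therefore
\[
\rho:=\dim G/TG\le f+2\sigma+(f-\rank K)\le4\sigma .
\]

Lift a homogeneous basis of $G/TG$, of degrees $d_i$, to vectors $\xi_i\in F_{d_i}$. By induction on $k$, the space $F_k$ is spanned by the $T^e\xi_i$ with $2e+d_i\le k$. Since $B\xi_i\in F_{d_i+2}$, we obtain (a) with $\deg M_{il}\le1+(d_i-d_l)/2$. The entries of $\beta I-M(\tau)$ obey the same bounds on their total degree. These bounds add up to $\rho$ along every permutation, which gives (b).
\end{proof}

\subsection{A Lower Bound for Columns on a Curve}
Call a column of $P$ \textbf{single} if, as a point of $\Delta$, it occurs exactly once and is not a vertex.

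\begin{Prop}\label{prop:poly}
Let $P$ have excess $s$, and let $p$ be a nonreal point of a positive hyperplane. There is a homogeneous polynomial $\Phi$ on $\CC^m$ of degree at most $4hs$ such that $\Phi(p)\ne0$ and $\Phi$ vanishes to order at least $h$ at every single column of $P$.
\end{Prop}
\begin{proof}
Let $\ell_0=0$ be the given hyperplane. We write $\ell_u(a)=\sum_i\lambda_{ui}a_i$ for $u=0,1,2$, with all $\lambda_{ui}>0$. Rescale the columns so that $\ell_0(a_j)=1$. The coordinates of a fixed representative of $p$ span $\CC$ over $\R$. Hence a generic choice of $\ell_1,\ell_2$ has the following properties:
\begin{itemize}
\item $b=\ell_1(p)$ and $c=\ell_2(p)$ are linearly independent over $\R$;
\item $\ell_1$ takes different values on different columns;
\item the ratios $\lambda_{1i}/\lambda_{0i}$, $1\le i\le m$, are distinct.
\end{itemize}

\noindent\textbf{Step 1: Reduction to \eqref{eq:hyp}.}
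Take matrices $A_i$ as in \eqref{eq:A}, with $r=n+s$. By Lemma~\ref{lem:inv}, there are symmetric orthogonal matrices $J_{ui}$ of order $h$ such that $J_{ui},J_{vk}$ anticommute when $u\ne v$ and $i\ne k$, and commute otherwise. Put
\[
R_u=\sum_i\sqrt{\lambda_{ui}}\;A_i\otimes J_{ui}.
\]
The cross terms in $R_u^TR_u$ cancel by \eqref{eq:A}, so
\[
R_u^TR_u=\diag\big(\ell_u(a_1),\dots,\ell_u(a_n)\big)\otimes I_h .
\]
For $u\ne v$, the two factors of $A_i^TA_k\otimes J_{ui}J_{vk}$ are both symmetric if $i=k$, and both skew if $i\ne k$. So $R_u^TR_v$ is symmetric.

Since $R_0$ is an isometry, in a suitable orthonormal basis of the target we have
\[
R_0=\begin{pmatrix}I\\0\end{pmatrix},\qquad R_1=\begin{pmatrix}X\\U^T\end{pmatrix},\qquad R_2=\begin{pmatrix}Y\\V^T\end{pmatrix}.
\]
Here $X,Y$ are symmetric of order $nh$, and $U,V$ have $\sigma=sh$ columns. The symmetry of $R_1^TR_2$ says that $[X,Y]=K$. The matrices $B=R_1^TR_1$ and $C=R_2^TR_2$ are diagonal, so \eqref{eq:hyp} holds.

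\medskip\noindent\textbf{Step 2: Single columns.}
Let $a_j$ be single. Then $E_j=e_j\otimes\CC^h$ is a full eigenspace of $B$. We claim that the orthogonal projection $\Pi_j$ onto $E_j$ maps $F$ onto $E_j$.

Suppose that $z=e_j\otimes\varphi$ is orthogonal to $F$. The space $F^\perp$ is invariant under $X$, and on it $U^T=0$ and $B=X^2$. Hence $BXz=XBz$, so $Xz=e_j\otimes\psi$ for some $\psi$. Moreover $R_1z=R_0Xz$, that is,
\[
\sum_iA_ie_j\otimes\Big(\sqrt{\lambda_{1i}}\,J_{1i}\varphi-\sqrt{\lambda_{0i}}\,J_{0i}\psi\Big)=0 .
\]
By \eqref{eq:A}, the vectors $A_ie_j$ are mutually orthogonal, with squared norms $a_{ij}$. At least two of them are nonzero. So $\lambda_{1i}\|\varphi\|^2=\lambda_{0i}\|\psi\|^2$ for two values of $i$. This forces $\varphi=0$ and proves the claim.

\medskip\noindent\textbf{Step 3: The polynomial.}
Take $\rho\le4hs$, the vectors $\xi_i$ and the matrix $M$ from Lemma~\ref{lem:det}, and set
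\[
\Phi=\ell_0^{\,\rho}\,\det\Big(\frac{\ell_1}{\ell_0}I-M\Big(\frac{c\ell_1-b\ell_2}{\ell_0}\Big)\Big).
\]
By Lemma~\ref{lem:det}(b), this is a homogeneous polynomial of degree $\rho$. Both $\ell_0$ and $c\ell_1-b\ell_2$ vanish at $p$, so $\Phi(p)=b^\rho\ne0$.

For a single column $a_j$, we have $\Pi_jB=\beta_j\Pi_j$ and $\Pi_jT=\tau_j\Pi_j$, where $\beta_j=\ell_1(a_j)$ and $\tau_j=(c\ell_1-b\ell_2)(a_j)$. By Step 2 and Lemma~\ref{lem:det}(a), the $\rho\times h$ matrix with rows $\Pi_j\xi_i$ has rank $h$ and is annihilated by $\beta_jI-M(\tau_j)$. The latter matrix thus has corank at least $h$, so $\Phi$ vanishes to order at least $h$ at $a_j$.
\end{proof}

\begin{Thm}\label{thm:lower}
Let $\Gamma\subset\PP^{m-1}(\CC)$ be an irreducible curve of degree $d$ that is not compatible. If an $m\times n$ diagonal form $P$ has $N$ single columns on $\Gamma$, then
\[
\sos(P)\ge n+\frac{N}{4d}.
\]
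\end{Thm}
\begin{proof}
Apply Proposition~\ref{prop:poly} to a nonreal point of $\Gamma$ on a positive hyperplane. Then $\Phi$ does not vanish identically on $\Gamma$, and B\'ezout's theorem gives $hN\le d\deg\Phi\le4dhs$.
\end{proof}

\begin{example}[Vandermonde weights]\label{ex:vandermonde}
For distinct positive $t_1,\dots,t_n$, let
\[
P^{\mathrm V}_n=\sum_{j=1}^n\big(x_1^2+t_jx_2^2+t_j^2x_3^2\big)y_j^2 .
\]
Its columns lie on the conic parametrized by $(1:t:t^2)$. This conic is not compatible, since $1+t+t^2$ has nonreal roots. Hence
\[
\sos(P_n^{\mathrm V})\ge 9n/8 .
\]
Setting $x_4=\dots=x_m=0$ extends the bound to the weights $t_j^{\,i-1}$ for every $m\ge3$. By closedness, it also holds on an open set of weights. Taking all $t_j$ near $1$, we find such forms arbitrarily close to $\|\vx\|^2\|\vy\|^2$, whose rank is less than $n+h$.
\end{example}

\begin{remark}
The idea of attaching a determinantal curve to commuting operators with defects of small rank is due to Liv\v{s}ic; see \cite{LKMV95,SV18}. Lemma~\ref{lem:core} supplies the additional information needed here, namely that the curve can be made to avoid $p$.
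\end{remark}

\section{Diagonal Forms with Bounded Excess}
Let $\Gamma$ be an irreducible compatible curve of degree $d$ with infinitely many points in $\Delta$. It is then defined over $\R$. Let $\nu:\cX\to\Gamma$ be its normalization, of genus $g$. The real locus $\cX(\R)$ is a nonempty finite union of circles.

The coordinates $a_1,\dots,a_m$ are real sections of $\nu^*\mathcal O(1)$ without a common zero. For $\lambda\in\R^m_{>0}$, the section $s_\lambda=\sum_i\lambda_ia_i$ is nonzero because $\Gamma$ meets $\Delta$. It has $d$ zeros, counted with multiplicity. The next lemma adapts to curves the common interlacing theorem for polynomials \cite{De92,CS07}.

\begin{Lem}\label{lem:arcs}
All zeros of every $s_\lambda$ lie in $\cX(\R)$. If the zeros of $s_\lambda$ are simple, then each of the $d$ open arcs between consecutive zeros contains a point that $\nu$ maps into $\Delta$.
\end{Lem}
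\begin{proof}
A nonreal zero $z$ of $s_\lambda$ satisfies $\nu(z)=\nu(\bar z)$ by compatibility. So it is one of the finitely many points above the singularities of $\Gamma$. The set of $\lambda$ admitting a nonreal zero is thus contained in finitely many proper subspaces. It is also open, by continuity of zeros, so it is empty.

Now fix an arc. Lift its circle to the universal cover $\R$, and trivialize the real line bundle there. The zeros of $s_\mu$ remain real and vary continuously over the convex set $\R_{>0}^m$. So their lifts can be listed, with multiplicity, as continuous functions
\[
\dots\le r_{-1}(\mu)\le r_0(\mu)\le r_1(\mu)\le\cdots,
\]
indexed so that our arc lifts to $(r_0(\lambda),r_1(\lambda))$. The sign of $(-1)^ks_\mu$ on a nonempty interval $(r_k(\mu),r_{k+1}(\mu))$ is independent of $k$ and locally constant in $\mu$. We may assume that it is always positive.

We claim that $\sup r_0\le\inf r_1$. Suppose instead that $r_1(\mu')<r_0(\mu)$, and take any $t$ strictly between these numbers with $s_\mu(t)\ne0$. Along the segment from $\mu$ to $\mu'$, both $r_0$ and $r_1$ take the value $t$. The value of the section at $t$ is a nonzero affine function on this segment, so they do so at the same parameter. Thus $t$ is a multiple zero of a member of the pencil, and hence a critical point of $s_{\mu'}/s_\mu$. Having infinitely many critical points, this rational function is constant. Then the zeros do not move along the segment, which contradicts $r_0(\mu')<r_0(\mu)$.

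Choose $t\in[\sup r_0,\inf r_1]$. Then $s_\mu(t)\ge0$ for all positive $\mu$, so all $a_i(t)\ge0$. They are not all zero, so $s_\lambda(t)>0$ and $t$ lies in the open arc.
\end{proof}

By Bertini's theorem, we may fix a positive $\lambda$ whose zero divisor $H$ consists of $d$ distinct points. Put $f_i=a_i/s_\lambda$. Then $\sum_i\lambda_if_i=1$, and at a real point mapped into $\Delta$ all $f_i$ are finite and nonnegative.

We use a theorem of Witt \cite{Wi34}: if $\varepsilon$ is a locally constant function with values $\pm1$ on the complement of a finite subset of $\cX(\R)$, then some real rational function has sign $\varepsilon$ outside a finite set. The construction below is a form of Gaussian quadrature on $\cX$. Square roots of differentials play a similar role in Vinnikov's determinantal representations \cite{Vi93}.

\begin{Lem}\label{lem:quad}
Let $I\subset\cX(\R)$ be an open interval with $\nu(I)\subset\Delta$, and let $u_0<\dots<u_k$ be points of $I$, where $k>g$. There is a set $Q\subset\cX(\R)$ of $k+d$ points, containing $u_1,\dots,u_k$ and mapped into $\Delta$, with the following property. For any $v_j\in(u_{j-1},u_j)$, $1\le j\le k$, there are real linear forms $L_z$ such that
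\[
\sum_{j=1}^kf_i(v_j)y_j^2=\sum_{z\in Q}f_i(z)L_z(\vy)^2\qquad(1\le i\le m).
\]
\end{Lem}
\begin{proof}
\textbf{Step 1: The nodes.}
The interval $I$ avoids $H$. If it lies in one of the $d$ arcs determined by $H$, let $Q$ consist of $u_0,\dots,u_k$ and one point given by Lemma~\ref{lem:arcs} from each other arc. Otherwise, let $Q$ consist of $u_1,\dots,u_k$ and one such point from each of the $d$ arcs. Put $S=\{v_1,\dots,v_k\}$. In both cases, the points of $Q$ alternate with those of $S\cup H$ on every circle.

\medskip\noindent\textbf{Step 2: A differential.}
Orient each arc between consecutive points of $Q\cup S\cup H$ away from its endpoint in $Q$. Orient the remaining circles arbitrarily. Multiplying a nonzero real rational differential by a function from Witt's theorem, we obtain a differential $\omega_1$ that is positive for this orientation outside a finite set. Its real points of odd order are exactly those of $Q\cup S\cup H$.

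Write the nonreal part of $\dv\omega_1$ as $N+\bar N$, and fix $o\in\cX(\R)$. The complex Jacobian is a divisible group, so $N-(\deg N)o-2N'=\dv\psi$ for some divisor $N'$ and some complex rational function $\psi$. Let $\psi^*(z)=\overline{\psi(\bar z)}$. The real differential $\omega=\omega_1/(\psi\psi^*)$ has the same signs as $\omega_1$, and
\[
\dv\omega=H-S-Q+2E
\]
for a conjugation-invariant divisor $E$. Comparing degrees gives $\deg E=g-1+k$.

\medskip\noindent\textbf{Step 3: Residues.}
Let $\mathcal L$ be the space of real rational functions $\varphi$ with $\dv\varphi\ge-E$, including $0$. By Riemann--Roch, $\dim\mathcal L\ge k$. At $z\in S\cup Q$, take a real local coordinate $t$, let $e$ be the multiplicity of $z$ in $E$, and write
\[
\varphi=(\varphi_z+O(t))\,t^{-e},\qquad \omega=(c_z+O(t))\,t^{2e-1}dt .
\]
The orientation gives $c_z>0$ on $Q$ and $c_z<0$ on $S$. The differential $f_i\varphi^2\omega$ has at most simple poles, all in $S\cup Q$. By the residue theorem,
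\begin{equation}\label{eq:res}
\sum_{z\in S}|c_z|f_i(z)\varphi_z^2=\sum_{z\in Q}c_zf_i(z)\varphi_z^2 .
\end{equation}

Suppose that $\varphi_z=0$ on $S$. Summing \eqref{eq:res} with the coefficients $\lambda_i$ gives $\varphi_z=0$ on $Q$. Since $\deg(E-S-Q)=g-1-k-d<0$, this forces $\varphi=0$. So the functionals $y_j=|c_{v_j}|^{1/2}\varphi_{v_j}$ are coordinates on $\mathcal L$, and we take $L_z=c_z^{1/2}\varphi_z$.
\end{proof}

\begin{Thm}\label{thm:upper}
The excess of diagonal forms with all columns in $\Gamma\cap\Delta$ is bounded by a constant depending only on $\Gamma$ and $m$.
\end{Thm}
\begin{proof}
The set $\Gamma\cap\Delta$ is covered by finitely many points and finitely many sets $\nu(I)$, with $I$ as in Lemma~\ref{lem:quad}. Indeed, its preimage in $\cX(\R)$ is semialgebraic, and a real point of $\Gamma$ without a real preimage is singular. By subadditivity, it suffices to treat each piece. Columns at one point have excess less than $h$, by \eqref{eq:HR}.

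For $n$ columns in $\nu(I)$, closedness and rescaling let us assume that they are the vectors $(f_i(z_j))_i$, with $z_1<\dots<z_n$ in $I$. Put $k=\lfloor(n-1)/h\rfloor$. If $k\le g$, the form has at most $mh(g+1)$ terms and we are done.

Otherwise put $u_j=z_{jh+1}$ for $0\le j\le k$. For each $l=2,\dots,h$, apply Lemma~\ref{lem:quad} with $v_j=z_{(j-1)h+l}$. The set $Q$ is the same for all $l$, and it contains $u_1,\dots,u_k$. So the part of the form belonging to $z_2,\dots,z_{kh+1}$ equals
\[
\sum_{z\in Q}\Big(\sum_if_i(z)x_i^2\Big)q_z(\vy),
\]
where each $q_z$ is a sum of at most $h$ squares of linear forms. By \eqref{eq:HR}, this needs at most $h(k+d)$ squares. At most $h$ columns remain, and so the rank is at most $n+h(d+m)$.
\end{proof}

\subsection{A Criterion for Arbitrary Sets of Weights}

\begin{Thm}\label{thm:main}
Let $W\subset\Delta$ be nonempty, with Zariski closure $Z\subset\PP^{m-1}(\CC)$.
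\begin{itemize}
\item[(i)] If $Z$ is compatible, then $\BSR_W(n)=n+O(1)$.
\item[(ii)] If $Z$ is not compatible, then $\BSR_W(n)-n\to\infty$.
\item[(iii)] If $Z$ is not compatible, and either $\dim Z=1$ or $W$ is semialgebraic, then there is $c>0$ with $\BSR_W(n)\ge(1+c)n$ for all $n$.
\end{itemize}
\end{Thm}
\begin{proof}
(i) A component of dimension at least two would meet a positive hyperplane in a set containing a complex curve, and hence in nonreal points. So $Z$ is a finite union of points of $W$ and irreducible compatible curves, each containing infinitely many points of $W$. Apply \eqref{eq:HR}, Theorem~\ref{thm:upper} and subadditivity.

(ii) Let $p\in Z$ be a nonreal point of a positive hyperplane, and let $W'$ be $W$ without the vertices of $\Delta$. Then $W'$ is infinite, and its Zariski closure contains $p$. Suppose that $\BSR_W(n)\le n+s$ for a fixed integer $s$ and infinitely many $n$.

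Choose a finite set $W_0\subset W'$ such that every homogeneous polynomial of degree $4hs$ vanishing on $W_0$ vanishes on $W'$. There is a form of excess at most $s$ whose columns are distinct points of $W'$ and include $W_0$. Take $\Phi$ from Proposition~\ref{prop:poly}, and raise its degree to $4hs$ by multiplying by linear forms that are nonzero at $p$. The product vanishes on $W'$ but not at $p$, a contradiction.

(iii) By Theorem~\ref{thm:lower}, it suffices to find an irreducible incompatible curve containing infinitely many points of $W$. If $\dim Z=1$, take a component of $Z$ through $p$.

Otherwise $W$ is semialgebraic of dimension at least two, so it contains a smooth piece of surface. A small Euclidean sphere centered on this surface meets $W$ in an infinite semialgebraic set, which contains a semialgebraic arc. Let $\Gamma$ be a one-dimensional component of the Zariski closure of this arc. It lies in the projective closure of the sphere. Its points on the hyperplane $\sum_ia_i=0$ therefore satisfy $\sum_ia_i^2=0$, and are nonreal.
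\end{proof}

\begin{Cor}[Polynomial weights]\label{cor:poly}
Let $p_1,\dots,p_m\in\R[t]$ have no common complex zero and maximum degree $d\ge1$. Assume that $t\mapsto(p_1(t):\dots:p_m(t))$ is birational onto its image. For distinct real $t_1,\dots,t_n$ with all $p_i(t_j)>0$, put $P=\sum_{i,j}p_i(t_j)x_i^2y_j^2$.

If every positive linear combination of the $p_i$ has only real roots, then $\sos(P)\le n+O(1)$. Otherwise $\sos(P)\ge(1+\frac1{4d})n-O(1)$. The implied constants depend only on the $p_i$.
\end{Cor}
\begin{proof}
The parametrization is the normalization of a curve of degree $d$. If all positive combinations are real-rooted, this curve is compatible. The converse holds by Lemma~\ref{lem:arcs}. All but a bounded number of the columns are single, so Theorems~\ref{thm:upper} and~\ref{thm:lower} apply.
\end{proof}

For polynomials with positive leading coefficients, the condition in Corollary~\ref{cor:poly} says that the $p_i$ are real-rooted and have a common interlacing \cite{CS07}.

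\begin{example}[Cauchy weights]\label{ex:cauchy}
Fix distinct $\alpha_1,\dots,\alpha_m>0$. For nonreal $t$, the numbers $1/(\alpha_i+t)$ lie in one open half-plane, so no positive combination of them vanishes. The curve they parametrize is therefore compatible. In particular,
\[
\sos\Big(\sum_{i=1}^m\sum_{j=1}^n\frac{x_i^2y_j^2}{i+j}\Big)=n+O_m(1),
\]
although no two columns are proportional. For $m=3$ these columns lie on a smooth conic, as do those of Example~\ref{ex:vandermonde}. The two examples differ in the position of the conic relative to $\Delta$.
\end{example}

\section{Toward the Maximum SOS Rank for $3\times n$ Diagonal Forms}
Let $m=3$, and write $\BSR_{\mathrm{diag}}(3,n)=\BSR_\Delta(n)$. By Euler's four-square identity, four equal columns need only four squares. We also use two classical converses of eigenvalue interlacing \cite[Section 4.3]{HJ13}.
\begin{itemize}
\item[(I1)] If $\alpha_1\le\beta_1\le\dots\le\alpha_k\le\beta_k$, then $\diag(\beta)-uu^T$ has eigenvalues $\alpha_1,\dots,\alpha_k$ for some $u\in\R^k$.
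\item[(I2)] If $\alpha_0\le\beta_1\le\alpha_1\le\beta_2\le\alpha_2$, then some real $3\times2$ matrix $L$ satisfies $L^TL=I$ and $L^T\diag(\alpha)L=\diag(\beta)$.
\end{itemize}

\begin{Lem}\label{lem:merge}
Let $D$ be a nonnegative diagonal matrix of order $4k$. There is a positive semidefinite matrix $D'$, with all eigenvalue multiplicities divisible by four, such that $D-D'$ is positive semidefinite of rank at most three.
\end{Lem}
\begin{proof}
Order the entries as $t_1\le\dots\le t_{4k}$, and split $D$ into four blocks according to the index modulo four. Keep the first block, and apply (I1) to each of the other three with $\alpha_j=t_{4j-3}$.
\end{proof}

\begin{Thm}\label{thm:three}
For all $n$,
\[
\frac{9n}{8}\le\BSR_{\mathrm{diag}}(3,n)\le\frac{3n}{2}+11 .
\]
\end{Thm}
\begin{proof}
The lower bound is Example~\ref{ex:vandermonde}. For the upper bound, a column at the vertex $e_3$ costs one square, so we may assume that there is none.

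Let $\theta$ be a median of the numbers $a_{2j}/(a_{1j}+a_{2j})$, and put $k=\lfloor n/2\rfloor$. Form $k$ disjoint pairs of columns, in each of which one such number is at most $\theta$ and the other is at least $\theta$. The segment joining a pair contains a point proportional to $(1-\theta,\theta,t)$ for some $t\ge0$. Extend the segment to a chord of $\Delta$, and apply (I2) to an affine coordinate on the chord. This expresses the pair, by a linear substitution in $\vy$, through three columns: the two ends of the chord and the intermediate point.

The $2k$ ends lie on the three sides of $\Delta$. Each side involves only two of the $x_i$, and $\BSR(2,l)=l+1$ \cite{BPSV19}. So these columns need at most $2k+3$ squares.

Add at most three repeated columns to the $k$ intermediate ones, so that their number $k'$ is divisible by four. After rescaling, they give a form
\[
\big((1-\theta)x_1^2+\theta x_2^2\big)\|\vy\|^2+x_3^2\,\vy^TD\vy .
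\]
Replacing $D$ by the matrix $D'$ of Lemma~\ref{lem:merge} removes at most three squares. In an orthonormal eigenbasis of $D'$, the rest is a sum of $k'$ squares by Euler's identity. So the intermediate columns need at most $k+6$ squares.

An unpaired column costs at most three squares. The total is at most $3k+9$ for even $n$ and $3k+12$ for odd $n$.
\end{proof}

In \cite[Section 4]{XCQ26a}, a square is added to an extremal simple form without increasing its rank. For Vandermonde weights, a few added squares remove almost all of the excess.

\begin{Prop}\label{prop:drop}
Let $4\mid n$. There are real linear forms $L_1,L_2,L_3$ in $\vy$ such that
\[
\sos\Big(P_n^{\mathrm V}+\sum_{l=1}^3(x_3L_l)^2\Big)\le n+6 .
\]
Consequently, there are a $3\times n$ sum of squares $P$, not necessarily diagonal, and a bilinear form $L$ with $\sos(P)-\sos(P+L^2)\ge n/24-2$.
\end{Prop}
\begin{proof}
Apply Lemma~\ref{lem:merge} to $D=\diag(t_1,\dots,t_n)$. By Euler's identity,
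\[
P'=x_1^2\|\vy\|^2+x_2^2\,\vy^TD'\vy+x_3^2\|D'\vy\|^2
\]
is a sum of $n$ squares. We have
\[
P_n^{\mathrm V}=P'+x_2^2\,\vy^T(D-D')\vy+x_3^2\big(\|D\vy\|^2-\|D'\vy\|^2\big).
\]
The middle term is a sum of three squares. The quadratic form in the last parentheses vanishes on $\ker(D-D')$, which has codimension at most three. So it has at most three positive and at most three negative squares. Moving the negative ones to the left proves the first claim. Since $\sos(P_n^{\mathrm V})\ge9n/8$, one of the three successive additions lowers the rank by at least $(n/8-6)/3$.
\end{proof}

\begin{remark}
The same identity writes $P_n^{\mathrm V}$ as a sum of $n+9$ squares of complex bilinear forms when $4\mid n$. So the linear excess in Theorem~\ref{thm:lower} is specific to the real field.
\end{remark}

\section{Concluding Remarks}
For fixed $m$, the weights that behave like unit weights are exactly those confined to finitely many points and compatible curves. Every other semialgebraic set of weights costs a constant factor more. In particular, for each $m\ge3$ and all large $n$, diagonal forms have a larger maximum SOS rank than simple forms. Table~\ref{tab:bounds} collects the bounds for $m=3$.

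\begin{table}[h]
\centering
\caption{Maximum SOS rank in classes of $3\times n$ forms, $n\ge3$}\label{tab:bounds}
\begin{tabular}{l|c|c}
Class & Lower bound & Upper bound\\ \hline
Simple forms & $n+3$ \cite{CQX26} & $n+O(1)$\\
Weights $1/(i+j)$ & $n$ & $n+O(1)$\\
Weights $j^{\,i-1}$ & $9n/8$ & $3n/2+11$\\
All diagonal forms & $9n/8$ & $3n/2+11$\\
All sums of squares \cite{BDZ26} & $2n$ & $2n$
\end{tabular}
\end{table}

By subadditivity, $\BSR_{\mathrm{diag}}(3,n)/n$ converges. We have located the limit in $[9/8,3/2]$ but have not determined it. We also do not know whether the constant $4$ in Theorem~\ref{thm:lower} is optimal.

\end{document}
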